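# The Bandwidth Cost of Strong String Stability in Linear Constant-Spacing Platoons with Uncertain Masses

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies how fast the bandwidth of non-identical controllers must grow along a constant-spacing platoon with uncertain masses. The vehicles are double integrators with masses in $[1,\kappa]$, where $1<\kappa\le2$. Each uses rational feedback from its spacing error and rational feedforward from its predecessor's acceleration, both of arbitrary order. For all admissible masses, the transfer function between consecutive spacing errors must be stable with gain at most one. For known masses, sublinear gain growth has recently been reported. We prove that any mass uncertainty, together with any positive communication delay, forces the crossover frequency of vehicle $n$ to grow exponentially in $n$. The growth factor per vehicle is at least $\kappa^{c}$, with $c>0$ absolute, if the feedback controllers have no positive real poles. It is at least $\sqrt\kappa$ if the loops are unconditionally stable. A design without communication attains $\kappa^{1/2+o(1)}$ as $\kappa\to1$. With zero delay, the optimal growth drops to order $\sqrt n$. A controller attaining this order can be implemented with an on-board speed measurement in place of communication.

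**Index Terms:** Vehicular platoons, string stability, non-identical control, parameter uncertainty, communication delay, fundamental limitations.

## I. Introduction

A vehicular platoon is string stable if disturbances are not amplified as they travel toward its tail. Under predecessor following with constant spacing, identical linear controllers acting on the spacing error cannot achieve this [1]. One remedy is to let the controller depend on the vehicle index. Khatir and Davison [2] obtained eventual string stability with PID gains that grow linearly along the platoon.

Qiu, Liu, Wang, Yu and Baldi [3] added feedforward of the predecessor's acceleration, received by vehicle-to-vehicle (V2V) communication. As the longitudinal part of a mesh stable design, they obtained strong frequency-domain string stability (SFSS) with gains that may grow less than linearly. They also gave sufficient conditions under V2V delay, and listed parameter uncertainty as future work. We determine how much scalability can survive such uncertainty when their static gains are replaced by arbitrary rational filters.

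Known limitations do not answer this question. Middleton and Braslavsky [4] proved string instability for heterogeneous controllers under uniform assumptions on high-frequency behavior and settling performance. Pates [5] showed that, without a settling requirement, heterogeneous controllers of bounded bandwidth can keep the leader-to-vehicle position gain arbitrarily close to one. The impossibility results of Farnam and Sarlette [6] allow communication but assume identical controllers. Shaw and Hedrick [7] observed that errors need not attenuate from vehicle to vehicle when the vehicles differ, and studied boundedness instead. Mass uncertainty has been treated by adaptive control [8], and robust lateral string stability is studied in [9]. To our knowledge, the bandwidth growth required for longitudinal SFSS under uncertainty has not been determined.

For double integrators with masses in $[1,\kappa]$, $1<\kappa\le2$, and rational controllers using the spacing error and the predecessor's acceleration, the main contributions are:

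- With any positive V2V delay, robust SFSS requires exponentially growing crossover frequencies. The controllers may have any order, may be unstable, and may be tuned to the platoon length (Theorem 1).
- A decentralized design of fixed order achieves robust SFSS with exponential growth. Among unconditionally stable loops, a class that includes the second-order protocol of [3], its exponent is asymptotically optimal as $\kappa\to1$ (Theorem 2).
- With zero delay, crossover frequencies of order $\sqrt n$ suffice, and no smaller order does. The design can use the vehicle's own speed in place of V2V communication (Theorems 3 and 4).

Section II gives the model. Sections III and IV treat the delayed and the delay-free case. Section V compares the achievable platoon lengths, and Section VI concludes.

**Notations:** $j=\sqrt{-1}$; $\mathbb H$ is the open right half-plane; $\mathbb D$ is the open unit disc; $\hat{\mathbb C}$ is the Riemann sphere; $H_\infty$ is the space of bounded holomorphic functions on $\mathbb H$, with supremum norm $\|\cdot\|_\infty$; $\hat x$ is the Laplace transform of a signal $x$. Empty products equal one.

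## II. Model Formulation and Preliminaries

Consider a leader, indexed by $0$, and $N$ followers. Let $v_i$ and $a_i$ be the velocity and acceleration of vehicle $i$. Let $e_i$ be the deviation of its gap from a constant desired value. The longitudinal dynamics are

$$
\ddot e_i=a_{i-1}-a_i,\qquad m_ia_i=u_i,\qquad m_i\in[1,\kappa]. \tag{1}
$$

The normalized masses $m_i$ are constant and unknown, and may differ from vehicle to vehicle. They can equally represent uncertain actuator gains. We take $1<\kappa\le2$ throughout. A wider range of masses contains $[1,2]$ and inherits its lower bounds.

The controllers are

$$
\hat u_i=K_i(s)\hat e_i+\Phi_i(s)\hat a_{i-1},\qquad \Phi_i(s)=F_i(s)e^{-t_ds}, \tag{2}
$$

where $t_d\ge0$ is the V2V delay and $K_i,F_i$ are real rational. We assume that $F_i$ is proper and that the loop gain $L_i=K_i/s^2$ is strictly proper. The second-order protocol of [3] has $K_i=\alpha_i+\beta_is$ and $F_i=\gamma_i$. Decentralized control is the case $F_i=0$. A known actuation lag can be absorbed into $K_i$ and $F_i$.

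### A. Error propagation

From (1) and (2), $\hat a_i=T_i\hat a_{i-1}$ and $s^2\hat e_i=S_i\hat a_{i-1}$, where

$$
T_i=\frac{L_i+\Phi_i}{m_i+L_i},\qquad S_i=1-T_i=\frac{m_i-\Phi_i}{m_i+L_i}. \tag{3}
$$

The transfer functions from $a_0$ to $a_n$, from $a_0$ to $e_n$, and from $e_{i-1}$ to $e_i$ are

$$
P_n=T_1\cdots T_n,\qquad E_n=\frac{S_nP_{n-1}}{s^2},\qquad G_i=\frac{S_iT_{i-1}}{S_{i-1}}. \tag{4}
$$

Induction on $i\ge n$ gives

$$
S_i\,T_n\cdots T_{i-1}=S_n\,G_{n+1}\cdots G_i,\qquad
T_n\cdots T_{i-1}=1-S_n\sum_{l=n}^{i-1}G_{n+1}\cdots G_l. \tag{5}
$$

### B. String stability and bandwidth definitions

**Definition 1.** The platoon is *robustly SFSS* if, for all masses in $[1,\kappa]$:

1. each loop is stable, in that $m_i+L_i$ has no zero in $\operatorname{Re}s\ge0$ and $T_i\in H_\infty$;
2. $E_1\in H_\infty$ and $\|E_1\|_\infty\le1$;
3. $G_i\in H_\infty$ and $\|G_i\|_\infty\le1$ for $2\le i\le N$.

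Since $E_1$ has the dimension of time squared, the value $1$ in the second condition only fixes the unit of time.

**Definition 2.** The *bandwidth* of vehicle $i$ is its highest gain crossover frequency,

$$
B_i=\sup\{\omega>0:\ |L_i(j\omega)|\ge1\},
$$

with $\sup\emptyset=0$. Its loop is *unconditionally stable* if $m+L_i$ has no zero in $\operatorname{Re}s\ge0$ for any $m\ge1$.

Unconditional stability means that no loss of gain destabilizes the loop [10]. Every PD controller with positive gains has this property.

**Remark 1 (Stability of $G_i$).** The third condition is the SFSS requirement of [3], imposed for all masses, with stability of $G_i$ made explicit. It ensures that, starting from equilibrium, $\int_0^te_i^2\le\int_0^te_{i-1}^2$ for every $t$. Stability of $G_i$ is automatic for the second-order protocol of [3] when $\alpha_i,\beta_i>0$ and $0\le\gamma_i<1$. It is used in the proof of Theorem 1.

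## III. Control with V2V Communication Delay

### A. Exponential lower bound

**Theorem 1 [Exponential growth of bandwidth].** *There is an absolute constant $c>0$ with the following property. Let $1<\kappa\le2$ and $t_d>0$, and let the platoon (1)–(2) be robustly SFSS. Then*

$$
B_n\ge r^{\,n}\qquad\text{for } n_0\le n<N, \tag{6}
$$

*where $n_0$ depends only on $\kappa$, $t_d$ and $r$, in each of these cases:*

*(a) $r=\kappa^{\,c/\log(4/(\kappa-1))}$, with no further assumption;*

*(b) $r=\kappa^{c}$, if no $K_i$ has a pole in $(0,\infty)$;*

*(c) any $r\in(1,\sqrt\kappa)$, if every loop is unconditionally stable.*

The idea is as follows. A heavy vehicle must not amplify the error of a light one, so a platoon of heavy vehicles must contract errors strictly. This drives $S_n$ to zero on the positive real axis. Stability then forces the region where $S_n$ is small to expand geometrically, and the bandwidth must keep up with it.

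In this subsection, the hypotheses of Theorem 1 hold, and all masses equal $\kappa$ unless stated otherwise. Put

$$
\delta=(\kappa-1)/4\le1/4 .
$$

**Lemma 1 [Delayed feedforward cannot mask the mass].** *For each $\eta\in(0,\delta]$ there is $\sigma_\eta>0$, depending only on $\eta,\kappa,t_d$, such that for $i<N$ and $\operatorname{Re}s\ge\sigma_\eta$,*

$$
|\Phi_i(s)|\le\eta,\qquad |G_{i+1}(s)|\le\frac{1+\eta}{\kappa-\eta}\le1-\delta. \tag{7}
$$

*Proof.* Let $m_i$ vary, keeping $m_{i+1}=\kappa$. By (3) and (4),

$$
G_{i+1}=\frac{S_{i+1}(L_i+\Phi_i)}{m_i-\Phi_i}, \tag{8}
$$

and the numerator does not depend on $m_i$.

To bound $\Phi_i$ we may assume $F_i\not\equiv0$. Then $\Phi_i$ is not rational, and $\Phi_{i+1}\not\equiv\kappa$, so the numerator is a nonzero meromorphic function. Since (8) is bounded for every $m_i$, the numerator vanishes at each $s\in\mathbb H$ with $\Phi_i(s)\in[1,\kappa]$. The set $\Phi_i(\mathbb H)$ is open, so if it met $[1,\kappa]$ there would be uncountably many such points. This is impossible, so $\Phi_i$ omits $[1,\kappa]$ on $\mathbb H$.

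Fix a conformal map $\psi$ of $\hat{\mathbb C}\setminus[1,\kappa]$ onto $\mathbb D$ with $\psi(0)=0$. The function $e^{t_ds}\psi(\Phi_i(s))$ is holomorphic on $\mathbb H$, with modulus at most $e^{t_d\operatorname{Re}s}$. It is also bounded for large $\operatorname{Re}s$, because $F_i$ is proper and $\psi(z)=O(z)$ near zero. By the Phragmén–Lindelöf principle, its modulus is at most one. Thus $|\psi(\Phi_i(s))|\le e^{-t_d\operatorname{Re}s}$, and continuity of $\psi^{-1}$ at zero gives the first bound.

Comparing (8) for $m_i=\kappa$ and $m_i=1$ now gives $|G_{i+1}|\le|1-\Phi_i|/|\kappa-\Phi_i|$. Finally, $(1+\delta)/(1+3\delta)\le1-\delta$. ∎

Write $\sigma_*=\sigma_\delta$. For $\sigma\ge2\sigma_*$, let $J_\sigma=[\sigma,2\sigma]$. Let $\Delta$ and $\Delta'$ be the open discs with center $5\sigma/2$ and radii $7\sigma/4$ and $2\sigma$. Then

$$
J_\sigma\cup J_{2\sigma}\subset\Delta\subset\Delta'\subset\{\operatorname{Re}s>\sigma/2\}.
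$$

**Lemma 2 [Decay at a fixed scale].** *If $|G_i|\le\rho$ on $\Delta$ for all $i$, then $|S_n|\le C\rho^{n-1}$ on $J_\sigma$, where $C$ depends only on $\kappa,t_d,\sigma$.*

*Proof.* Harnack's inequality gives a continuous $h:\mathbb H\to(0,1]$ such that $U(s)\ge h(s)U(\sigma_*)$ for every nonnegative harmonic $U$ on $\mathbb H$, with $h(x)=x/\sigma_*$ for $0<x\le\sigma_*$. Apply it to $\operatorname{Re}(1-\zeta G_i)$ for all $|\zeta|=1$. By (7), $|G_i|\le1-\delta h$ on $\mathbb H$. Since $|S_1(s)|\le|s|^2$, (5) shows that every $P=P_{n-1}$ satisfies

$$
|1-P(s)|\le\frac{|s|^2}{\delta h(s)},\qquad s\in\mathbb H. \tag{9}
$$

By Montel's theorem, the holomorphic functions satisfying (9) form a compact family. It does not contain the zero function, because the right side tends to zero as $s\downarrow0$.

Each member is therefore zero-free on some circle in $\Delta$ surrounding $J_\sigma$. By compactness, there is $\mu>0$ such that each member has modulus at least $\mu$ on one such circle. On the circle belonging to $P_{n-1}$, (5) gives $|S_n|\le\mu^{-1}(5\sigma)^2\rho^{n-1}$. The maximum principle extends this bound to $J_\sigma$. ∎

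**Lemma 3 [From the real axis to the crossover frequency].** *There is $c_\kappa>0$, depending only on $\kappa$, such that $x>0$ and $2\kappa\le|L_n(x)|\le\infty$ imply $B_n\ge c_\kappa x$.*

*Proof.* Let $U$ be the harmonic measure of the slit $[-\kappa,-1]$ in the domain $\hat{\mathbb C}\setminus(\overline{\mathbb D}\cup[-\kappa,-1])$, extended by zero to $\overline{\mathbb D}\setminus\{-1\}$. Off the slit, $U$ is continuous and subharmonic, with $0\le U\le1$. It has a positive minimum $c_\kappa$ on $\{|z|\ge2\kappa\}\cup\{\infty\}$.

By robust stability, $L_n$ omits the slit on the closed right half-plane. So $U\circ L_n$ is subharmonic on $\mathbb H$ and continuous up to the imaginary axis. It vanishes at $j\omega$ for $|\omega|>B_n$. The Poisson inequality gives

$$
c_\kappa\le U(L_n(x))\le\frac2\pi\arctan\frac{B_n}{x}\le\frac{B_n}{x}.\qquad∎
$$

The next lemma uses three classical facts [11], [12]. Their constants are absolute, because the geometry is invariant under scaling of $\sigma$.

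- **Two-constants theorem.** There is $\theta\in(0,1)$ such that, if $\phi$ is holomorphic on $\Delta$ with $|\phi|\le M_1$ there and $|\phi|\le M_2$ on $J_\sigma$, then $|\phi|\le M_1^{1-\theta}M_2^\theta$ on $J_{2\sigma}$.
- **Schwarz–Pick lemma.** There is $c_1>0$ such that, if $\|\phi\|_\infty\le1$ and $\phi(s_0)\in[e^{-c_1},1]$ for some $s_0\in J_\sigma$, then $|\phi-1|\le1/2$ on $\Delta'$.
- **Schottky's theorem.** If $\phi$ is holomorphic on $\Delta'$, omits $0$ and $1$, and satisfies $|\phi(\sigma)|\le1$, then $|\phi|$ is bounded on $\Delta$ by an absolute constant.

We say that vehicle $n$ *tracks at scale* $\sigma\ge2\sigma_*$ if $|S_n|\le\delta/2$ on $J_\sigma$. Every later vehicle then does too, since (7) gives

$$
|S_{n+1}|=\frac{|G_{n+1}||S_n|}{|1-S_n|}\le|S_n|\quad\text{on }J_\sigma.
$$

**Lemma 4 [Doubling of the scale].** *There is an absolute constant $C$ such that, if vehicle $n$ tracks at scale $\sigma$ and $n+M<N$, then vehicle $n+M$ tracks at scale $2\sigma$. Here $M=\lceil C\delta^{-1}\log(1/\delta)\rceil$ in general, and $M=\lceil C/\delta\rceil$ if no $K_i$ has a pole in $(0,\infty)$.*

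*Proof.* For $i\ge n$, put

$$
\xi_i=-\log\max_{J_\sigma}|G_{n+1}\cdots G_i| .
$$

Then $\xi_n=0$, and $\xi_{i+1}\ge\xi_i+\delta$ by (7). The second identity in (5) gives $|T_n\cdots T_{i-1}|\ge1/2$ on $J_\sigma$. The first then gives

$$
|S_i|\le\delta e^{-\xi_i}\quad\text{on }J_\sigma. \tag{10}
$$

*Step 1: the general bound.* As in Tannenbaum's treatment of gain margins [13], we map the complement of the slit to the disc. Since $L_i$ omits $[-\kappa,-1]$, there is a holomorphic $f_i:\mathbb H\to\mathbb D$ with

$$
L_i=-\frac{\kappa+1}{2}+\delta\Big(f_i+\frac1{f_i}\Big),\qquad
S_i=\frac{(\kappa-\Phi_i)f_i}{\delta(1+f_i)^2}.
$$

For $i<N$ we have $1\le|\kappa-\Phi_i|\le3$ on $\Delta'$. Hence $|f_i|\le|S_i|$ there, and $|S_i|\le12|f_i|/\delta$ at the points where $|f_i|\le1/2$.

By (10) and the two-constants theorem, $|f_i|\le e^{-\theta\xi_i}$ on $J_{2\sigma}$. So vehicle $i$ tracks at scale $2\sigma$ as soon as

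$$
\xi_i\ge\xi^*:=\theta^{-1}\log(24/\delta^2). \tag{11}
$$

Since $\xi_i\ge(i-n)\delta$, this proves the general bound.

*Step 2: a block of nearly equal errors has small sensitivity.* Assume from now on that no $K_i$ has a positive real pole. On $(0,\infty)$, the function $\kappa+L_l$ is continuous, is nonzero, and tends to $\kappa$. It is therefore positive. Thus, on $J_\sigma$, we have $0<S_l<1$ for $n\le l<N$ and $G_l>0$ for $n<l<N$.

Suppose that $i\ge n$, $k\ge1$, $i+2k<N$ and

$$
\xi_{i+2k}-\xi_i\le c_1. \tag{12}
$$

We claim that $|S_{i+k}|\le C_1/k$ on $\Delta$, with $C_1$ absolute.

Put $\Pi_l=G_{i+1}\cdots G_{i+l}$. Let $s_0\in J_\sigma$ attain the maximum defining $\xi_{i+2k}$. Then $\Pi_l(s_0)\ge\Pi_{2k}(s_0)\ge e^{-c_1}$ for $0\le l\le2k$. By the Schwarz–Pick lemma, $|\Pi_l-1|\le1/2$ on $\Delta'$. So on $\Delta'$ the sums

$$
A=\sum_{l=0}^{k-1}\Pi_l,\qquad A'=\sum_{l=k}^{2k-1}\Pi_l
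$$

have real part at least $k/2$ and modulus at most $k$.

Let $Q=T_i\cdots T_{i+k-1}$ and $Q'=T_{i+k}\cdots T_{i+2k-1}$. By (5),

$$
Q=1-S_iA,\qquad QQ'=1-S_i(A+A'),\qquad Q'=1-S_{i+k}A'/\Pi_k. \tag{13}
$$

Consider the holomorphic function $\chi=AQ'/(A+A')$ on $\Delta'$.

- It omits $1$, because (13) gives $Q(1-\chi)=A'/(A+A')\ne0$.
- It omits $0$. Indeed, $S_{l+1}T_l=G_{l+1}S_l$, so a zero of $T_l$, where $S_l=1$, is a zero of $G_{l+1}$. But $\Pi_{2k}$ has no zero in $\Delta'$.
- It satisfies $|\chi(\sigma)|\le1$, because $0<T_l(\sigma)<1$ and $|A|\le k\le|A+A'|$.

Schottky's theorem bounds $\chi$ on $\Delta$. Since $|Q'|\le4|\chi|$, the last identity in (13) proves the claim.

Combining the claim with (10) and the two-constants theorem gives

$$
|S_{i+k}|\le\delta\Big(\frac{C_1}{k\delta}\Big)^{1-\theta}e^{-\theta\xi_i}\quad\text{on }J_{2\sigma}.
$$

Put $C_2=2^{1/(1-\theta)}C_1$. It follows that vehicle $i+k$ tracks at scale $2\sigma$ whenever (12) holds and

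$$
k\delta\ge C_2e^{-\theta\xi_i}. \tag{14}
$$

*Step 3: such a block occurs early.* We use the stopping argument of Borel's growth lemma [14]. Set

$$
i_0=n,\qquad k_q=\lceil C_2\delta^{-1}e^{-\theta c_1q}\rceil,\qquad i_{q+1}=i_q+2k_q,\qquad q^*=\lceil\xi^*/c_1\rceil .
$$

For a suitable absolute constant $C$,

$$
i_{q^*}-n\le\frac{2C_2}{\delta(1-e^{-\theta c_1})}+2q^*\le\frac C\delta .
$$

Suppose that (12) holds with $(i,k)=(i_q,k_q)$ for some $q<q^*$, and take the first such $q$. Then $\xi_{i_q}\ge c_1q$, so (14) holds and Step 2 applies. If there is no such $q$, then $\xi_{i_{q^*}}\ge c_1q^*\ge\xi^*$ and (11) applies. In both cases, vehicle $i_{q^*}$ tracks at scale $2\sigma$. ∎

*Proof of Theorem 1.* Lemma 2 with $\rho=1-\delta$ gives an index $n_1$, depending only on $\kappa$ and $t_d$, such that vehicle $n_1$ tracks at scale $2\sigma_*$. By Lemma 4, each vehicle $n$ with $n_1\le n<N$ tracks at some scale $x\ge\sigma_*2^{(n-n_1)/M}$. By (3) and (7),

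$$
|\kappa+L_n(x)|\ge2(\kappa-\delta)/\delta\ge3\kappa .
$$

Lemma 3 gives $B_n\ge c_\kappa\sigma_*2^{(n-n_1)/M}$. Since $\log\kappa\le4\delta$, a small absolute $c$ makes $r<2^{1/M}$ in cases (a) and (b). This proves (6) in those cases.

For (c), choose $\eta\in(0,\delta]$ so that $\rho=(1+\eta)/(\kappa-\eta)<r^{-2}$. Take $\sigma=2\max(\sigma_\eta,\sigma_*)$. Lemmas 1 and 2 give $|\kappa+L_n(\sigma)|\ge\rho^{1-n}/C$ for $n<N$.

Now $L_n$ omits $(-\infty,-1]$ on $\mathbb H$. So it has no pole there, and $\sqrt{1+L_n}$ has positive real part. Harnack's inequality gives

$$
1+L_n(x)\ge(\sigma/x)^2\,(1+L_n(\sigma)),\qquad x\ge\sigma .
$$

For large $n$, we therefore have $L_n(x)\ge2\kappa$ at $x=c'\rho^{-n/2}$. Both $c'>0$ and the threshold on $n$ depend only on $\kappa,t_d,r$. Lemma 3 and $\rho^{-1/2}>r$ give (6). ∎

**Remark 2 (Static gains).** For the second-order protocol of [3] with $0\le\gamma_i<1$, an exponential obstruction is already visible at zero frequency, even if $t_d=0$. Taking $m_{i-1}=1$ and $m_i=\kappa$ in $|G_i(0)|\le1$ gives

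$$
\alpha_i\ge\frac{\kappa-\gamma_i}{1-\gamma_{i-1}}\,\alpha_{i-1},\qquad\text{hence}\qquad \alpha_n\ge(\kappa-1)\kappa^{n-2}\alpha_1 .
$$

This elementary argument says nothing about the bandwidth of dynamic controllers, whose low-frequency gain can be raised without moving the crossover. Theorem 1 shows that, with a delay, no such compensation avoids exponential growth.

### B. A nearly optimal decentralized design

Define

$$
p(\kappa)=\frac{\pi}{2\pi-2\arcsin\frac{\kappa-1}{\kappa+1}} .
$$

Then $1/2<p(\kappa)<1$, and $p(\kappa)\to1/2$ as $\kappa\to1$.

**Theorem 2 [Achievable growth without communication].** *For each $r\in(\kappa^{p(\kappa)},\kappa)$ there are a strictly proper real rational $L$ and a number $w>0$ such that the choice*

$$
L_i(s)=L\big(s/(wr^i)\big),\qquad F_i=0
$$

*is robustly SFSS for every $N$. All its loops are unconditionally stable, and $B_i=B_1r^{i-1}$.*

*Proof.* The design is a rational approximation of Bode's constant-phase loop [10] plus a constant.

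Choose $\lambda>\kappa$, and set

$$
\nu=\frac{\log\lambda}{\log r},\qquad \varphi=\pi\Big(1-\frac\nu2\Big),\qquad \ell=\frac{\kappa}{\lambda-1}.
$$

By the choice of $r$, we can take $\lambda$ so close to $\kappa$ that $1<\nu<2$ and $\sin\varphi>(\lambda-1)/(\lambda+1)$. We seek $L$ in the form

$$
L=\frac{\ell+W}{1+\tau s},\qquad W=\frac{V}{s^2},\qquad V(s)=\varepsilon+\sum_l\frac{w_ls}{s+t_l}, \tag{15}
$$

with a finite nonempty sum and all parameters positive.

Here $G_i=m_iL_{i-1}/[m_{i-1}(m_i+L_i)]$. Since $m_{i-1}\ge1$ and $|1+j\tau r\omega|\ge|1+j\tau\omega|$, the bound $|G_i(j\omega)|\le1$ follows if

$$
|\ell+W(jr\omega)|\le\Big|1+j\tau\omega+\frac{\ell+W(j\omega)}m\Big|\qquad(\omega>0,\ 1\le m\le\kappa). \tag{16}
$$

*Step 1: the ideal loop.* First take $\tau=0$ and $W=s^{-\nu}$. Put $z=(jr\omega)^{-\nu}$, which has argument $\varphi-\pi$, and

$$
x=\frac1m-\frac1\kappa\ge0,\qquad X=\frac\lambda\kappa+x,\qquad Y=\frac\lambda\kappa+\lambda x .
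$$

The two sides of (16) are $|\ell+z|$ and $|\ell X+Yz|$. The difference of their squares is

$$
|\ell X+Yz|^2-|\ell+z|^2=\ell^2(X^2-1)-2\ell|z|(XY-1)\cos\varphi+|z|^2(Y^2-1).
$$

This quadratic in $|z|$ has discriminant $4\ell^2[(Y-X)^2-(XY-1)^2\sin^2\varphi]$. The discriminant is negative, because $Y-X=(\lambda-1)x$ and $XY-1>(\lambda+1)x$. As $Y>1$, (16) holds strictly.

*Step 2: high frequencies.* Any $V$ of the form (15) with $V(1)\le2$ satisfies $|V(j\omega)|\le\sqrt2\,\omega V(1)\le3\omega$ for $\omega\ge1$. The left side of (16) is then at most $\ell+3/\omega$. Taking real parts, the right side is at least

$$
1+\ell/\kappa-3/\omega=\ell\lambda/\kappa-3/\omega .
$$

So (16) holds for $\omega\ge\omega_2$, where $\omega_2$ is independent of $V$ and $\tau$.

*Step 3: low frequencies.* Take $\tau=0$ and $V=V^\circ:=\varepsilon+s^{2-\nu}$. Since $\operatorname{Re}(j\omega)^{2-\nu}>0$,

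$$
|W(j\omega)|\ge\omega^{-\nu},\qquad |W(jr\omega)|\le|W(j\omega)|/\lambda .
$$

So (16) is strict when $\omega^{-\nu}(1/\kappa-1/\lambda)>1+2\ell$. This covers an interval $(0,\omega_1]$ independent of $\varepsilon$. By Step 1 and compactness, we can fix $\varepsilon\in(0,1/2)$ so that (16) is also strict on $[\omega_1,\omega_2]$.

After multiplication by $\omega^2$, (16) extends continuously to $\omega=0$, where it reads $\varepsilon/r^2<\varepsilon/m$. It is thus a strict inequality on the compact set $[0,\omega_2]\times[1,\kappa]$.

*Step 4: rational approximation.* With $b=2-\nu\in(0,1)$,

$$
s^b=\frac{\sin\pi b}{\pi}\int_0^\infty\frac{s}{s+t}\,t^{b-1}\,dt .
$$

For $\operatorname{Re}s\ge0$ we have $|s/(s+t)|\le\min(1,|s|/t)$. So Riemann sums of truncations of this integral converge uniformly on bounded subsets of the closed right half-plane. Choose $V$ of the form (15) so close to $V^\circ$ that $V(1)\le2$ and the strict inequality of Step 3 persists. Together with Step 2, this gives (16) for all sufficiently small $\tau>0$.

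*Step 5: stability.* For $\omega>0$, the sign of $\operatorname{Im}L(j\omega)$ is opposite to that of

$$
\sum_l\frac{w_lt_l}{\omega^2+t_l^2}+\tau\big(\ell\omega^2-\operatorname{Re}V(j\omega)\big).
$$

This expression is positive when $\ell\omega^2\ge V(\infty)$. For small $\tau$, it is also positive on the remaining bounded interval. Fix such a $\tau$.

Write $L=Z/[s(1+\tau s)]$, where

$$
Z=\ell s+\frac\varepsilon s+\sum_l\frac{w_l}{s+t_l}
$$

has positive real part for $\operatorname{Re}s\ge0$, $s\neq0$. The bounded harmonic function $\arg L=\arg Z-\arg s-\arg(1+\tau s)$ lies in $(-3\pi/2,0)$ on the positive imaginary axis. Since $\operatorname{Im}L<0$ there, it lies in $(-\pi,0)$. Symmetry and the maximum principle give $|\arg L|<\pi$ throughout.

Hence $m+L\ne0$ on the closed right half-plane for all $m>0$. The controller $K=s^2L$ has its finite poles in $\operatorname{Re}s<0$, and $K(0)=\varepsilon\ne0$. So the loops are internally stable, and $T_i,G_i,E_1\in H_\infty$. Finally, $\max_{m_1}\|E_1\|_\infty$ is finite and proportional to $w^{-2}$, so it is at most one for large $w$. ∎

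**Remark 3 (Value of delayed communication).** Among unconditionally stable loops, the optimal growth factor lies between $\kappa^{1/2}$ and $\kappa^{p(\kappa)}$, both with and without delayed feedforward. In this class, communication does not improve the limiting exponent $1/2$, however small the positive delay.

## IV. Control without Communication Delay

### A. Proposed non-identical control

A vehicle that measures its own speed has delay-free access to its predecessor's motion, since $s\hat v_i=\hat a_{i-1}-s^2\hat e_i$. Consider

$$
u_i(t)=g_i\Big(\int_0^te_i+b_ie_i(t)-v_i(t)\Big),\qquad b_i=2\sqrt i,\quad g_i=5\kappa\sqrt i. \tag{17}
$$

The integrator absorbs the cruising speed, so the spacing policy is still constant. In deviations from equilibrium, (17) is the controller (2) with

$$
t_d=0,\qquad K_i=g_i\,\frac{s^2+b_is+1}{s},\qquad F_i=-\frac{g_i}{s}.
$$

This is the familiar cascade of a spacing loop and an inner vehicle loop [15]. The inner loop turns the uncertain mass into an uncertain lag, whose effect on the magnitude is of second order in frequency.

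**Theorem 3 [Square-root growth suffices].** *The platoon (1), (17) is robustly SFSS for every $N$, and $B_i\le6\kappa\sqrt i$.*

*Proof.* Put $\tau_i=m_i/g_i$, so that $\tau_i\le1/5$ and $b_i\tau_i\le2/5$. The characteristic polynomial

$$
d_i(s)=\tau_is^3+s^2+b_is+1
$$

is Hurwitz, since $b_i>\tau_i$. From (3) and (4),

$$
T_i=\frac{1+b_is}{d_i},\qquad E_1=\frac{1+\tau_1s}{d_1},\qquad G_i=\frac{(1+\tau_is)(1+b_{i-1}s)}{(1+\tau_{i-1}s)\,d_i}.
$$

With $b_0=0$, we have for all $i\ge1$

$$
\begin{aligned}
&|d_i(j\omega)|^2-(1+\tau_i^2\omega^2)(1+b_{i-1}^2\omega^2)\\
&\quad=(b_i^2-b_{i-1}^2-2-\tau_i^2)\,\omega^2+(1-2b_i\tau_i-b_{i-1}^2\tau_i^2)\,\omega^4+\tau_i^2\omega^6 .
\end{aligned}
$$

The first two coefficients are at least $49/25$ and $1/25$. Hence $\|E_1\|_\infty\le1$ and $\|G_i\|_\infty\le1$.

For $\omega\ge6g_i/5$ we have $\omega\ge1$ and $b_i\le\omega/3$. Therefore

$$
|L_i(j\omega)|\le\frac{g_i\sqrt{\omega^2+b_i^2}}{\omega^2}\le\frac56\sqrt{\frac{10}9}<1 ,
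$$

which gives the bound on $B_i$. ∎

### B. Optimality of square-root growth

The following bound adapts the complementary sensitivity argument of [1], [4]. The additional step is to choose the worst masses separately at each frequency.

**Theorem 4 [Square-root growth is necessary].** *For any $t_d\ge0$, a robustly SFSS platoon (1)–(2) satisfies, for $1\le n\le N$,*

$$
\sum_{i=1}^n\frac1{B_i}\le\frac{\pi\sqrt n}{\log\frac{\kappa+1}2},\qquad\text{and hence}\qquad\max_{i\le n}B_i\ge\frac{\sqrt n}{\pi}\log\frac{\kappa+1}2 .
$$

*Proof.* We have $P_n=1-s^2\sum_{i\le n}E_i$ and $\|E_i\|_\infty\le1$. So for all masses,

$$
|1-P_n(s)|\le n|s|^2,\qquad \operatorname{Re}s\ge0. \tag{18}
$$

If $\omega>B_i$, then $|L_i(j\omega)|<1$, so $\operatorname{Re}[1/(1+L_i(j\omega))]\ge1/2$. Changing $m_i$ from $\kappa$ to $1$ therefore multiplies $|T_i(j\omega)|$ by

$$
\Big|1+\frac{\kappa-1}{1+L_i(j\omega)}\Big|\ge\frac{\kappa+1}2 .
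$$

Fix $\omega>0$, and apply (18) with $m_i=1$ if $B_i<\omega$ and $m_i=\kappa$ otherwise. Writing $P$ for $P_n$ with all masses equal to $\kappa$, we obtain

$$
\log|P(j\omega)|+\#\{i\le n:B_i<\omega\}\,\log\frac{\kappa+1}2\le\log(1+n\omega^2).
$$

For $x>0$, integrate over $\omega>0$ against the kernel $\frac2\pi\frac{x}{x^2+\omega^2}$. The Poisson inequality for $\log|P|$ gives

$$
\log|P(x)|+\frac2\pi\log\frac{\kappa+1}2\,\sum_{i\le n}\arctan\frac x{B_i}\le2\log(1+x\sqrt n).
$$

By (18), $\log|P(x)|=O(x^2)$. Dividing by $x$ and letting $x\downarrow0$ proves the theorem. ∎

## V. Comparison of Achievable Platoon Lengths

Let $N^*(\bar B)$ be the largest length of a robustly SFSS platoon (1)–(2) with all $B_i\le\bar B$.

**Corollary 1 [Length under a bandwidth budget].** *Fix $1<\kappa\le2$ and $t_d\ge0$. As $\bar B\to\infty$,*

$$
N^*(\bar B)=\begin{cases}\Theta(\log\bar B), & t_d>0,\\[2pt] \Theta(\bar B^2), & t_d=0.\end{cases}
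$$

*Proof.* For $t_d>0$, the upper bound is Theorem 1(a) with $n=N-1$, and the lower bound is Theorem 2. For $t_d=0$, Theorems 3 and 4 give

$$
\Big\lfloor\Big(\frac{\bar B}{6\kappa}\Big)^2\Big\rfloor\le N^*(\bar B)\le\Big(\frac{\pi\bar B}{\log\frac{\kappa+1}{2}}\Big)^2.\qquad∎
$$

The table evaluates the two bounds on the optimal growth factor per vehicle, for $t_d>0$ and unconditionally stable loops.

| Mass ratio $\kappa$ | Lower bound $\kappa^{1/2}$ | Upper bound $\kappa^{p(\kappa)}$ |
|---|---|---|
| 1.2 | 1.095 | 1.098 |
| 1.5 | 1.225 | 1.242 |
| 2 | 1.414 | 1.475 |

## VI. Conclusions and Future Work

Within the controller class (2), robust SFSS with constant spacing needs exponentially growing bandwidth when the predecessor's acceleration arrives with any delay. Without the delay, square-root growth is optimal, and an on-board speed measurement is enough to attain it. Since mesh stability in the sense of [3] includes longitudinal SFSS, the lower bounds also constrain its robust version for the decoupled model used there.

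The exact exponential rate remains open. In particular, we do not know whether conditionally stable loops can beat the exponent $1/2$ as $\kappa\to1$, or whether the logarithm in Theorem 1(a) is needed. Adaptive and nonlinear controllers are not covered. Neither are other V2V messages, such as leader data or the commanded input used in the third-order protocol of [3].
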